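# The Minimax Cost of Variance Estimation with Many Gaussian Sub-Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a Gaussian vector lies in one of $p$ affine sub-models of dimension $k$, all contained in a wide model of dimension $q$, and the common variance is to be estimated. The cost of not knowing the sub-model is the excess of the minimax risk over the risk available when it is known. We determine the asymptotic value of this cost, for the least favorable family of sub-models, as $p\to\infty$ with the dimensions and the sample size varying arbitrarily. Apart from one boundary case, which is also solved, it equals the cost of using the wide model multiplied by the minimax risk for a normal mean bounded by an explicit number $\tau$. Outside that case, an explicit weighted estimator attains this value when $\tau$ is bounded, and the maximum likelihood two-step estimator then costs at least four times as much. For sub-models with known means, and under growth conditions on $p$, flat-prior averaging and sample splitting are also suboptimal. For linear sub-models of different dimensions, a Kraft-type inequality identifies, up to factors arbitrarily close to one, the bounded accuracies coarser than the sampling error that can be guaranteed simultaneously.

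*AMS Subject Classifications:* Primary 62C20, 62F10; Secondary 62J05.

*Key Words and Phrases:* Bounded normal mean; inference after model selection; model averaging; sample splitting; second-order minimaxity; two-step estimators.

## 1 Model Uncertainty and Inference

Suppose that the data come from one of $p$ sub-models and that the target is a parameter they share. A statistician may work in a wide model containing them all, select one sub-model and estimate within it, or form a weighted combination of the sub-model estimators. Dukić and Peña (2005) asked which of these global, two-step and weighted strategies should be preferred, and how the answer changes with $p$. They studied the variance of a normal sample whose mean is one of $p$ known numbers. They proved that the two-step estimator loses its advantage as those numbers fill the line, and their simulations favored weighting. They left open regression models, sub-models of different dimensions, and the value of splitting the sample.

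Comparing particular estimators does not tell us how much of the loss is unavoidable. This paper finds the unavoidable loss for variance estimation in the Gaussian linear model, in the worst case over families of $p$ sub-models, as $p\to\infty$. For example, let the sub-models be $p$ known mean vectors in a $q$-dimensional space, and let $n/q\to\infty$. The global estimator gives up $q$ degrees of freedom. We show that the best estimator gives up asymptotically
$$q\,\rho\Big(\frac{\log p}{\sqrt{2q}}\Big),$$
where $\rho(\tau)$ is the minimax risk for a normal mean known to lie in $[-\tau,\tau]$. Thus a list of sub-models stops being reliably useful when $\log p$ is of larger order than $\sqrt q$, long before the list can fill the space.

The decision theory of variance estimation has mainly used one sub-model, or a nested sequence, to improve on the global estimator (Stein (1964); Brewster and Zidek (1974); Maatta and Casella (1990)). Hjort and Claeskens (2003) give a first-order theory for a fixed list, and Yang (2003) compares selecting and mixing for the regression function. Fan, Guo, and Hao (2012) analyze the downward bias of two-step variance estimators and propose splitting. Verzelen and Gassiat (2018) obtain rates in sparse regression with random design.

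The closest earlier result is that of Shen (2026). For a mean drawn from a known distribution with covering entropy $\log p$, he obtains the worst-case rate $n^{-1}+(\log p/n)^2$ up to logarithmic factors. His lower bound hides a change of variance inside a finite cloud of means, and ours uses the same idea. The result below gives the exact constant for the excess risk, even when that excess is much smaller than $1/n$. It also shows how the wide model and the dimension of the sub-models enter.

The proofs borrow the integration by parts of Stein (1981), the differential inequality method of Hodges and Lehmann (1951), and the soft-covering argument of Wyner (1975) and Han and Verdú (1993).

Section 2 gives the setting and the global estimator. Section 3 treats the two-step estimator, and Section 4 constructs a weighted one. Section 5 contains the main theorem and the comparisons. Section 6 concludes, and the proofs are in Appendix A.

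## 2 The Setting and the Global Estimator

Let $Y\sim N_n(\mu,\sigma^2I)$. The wide model places $\mu$ in a known $q$-dimensional subspace, which we identify with $\mathbb R^q$. Let $X$ be the projection of $Y$ on it, and let $S=|Y|^2-|X|^2$. A *family* $\mathcal A=(A_1,\dots,A_p)$ consists of $p$ affine subspaces of $\mathbb R^q$ of dimension $k$, not necessarily distinct, where $0\le k<q\le n$. We assume $\mu\in\bigcup_jA_j$.

The model of Dukić and Peña has $q=1$ and $k=0$. Choosing $k$ of $q$ linearly independent regressors is another instance. We allow $q=n$, in which case the wide model is saturated. Write
$$m=n-q,\qquad d=q-k,\qquad N=n-k+2,\qquad \ell=\log p,\qquad T_j=\operatorname{dist}^2(X,A_j).$$

The risk of an estimator $\delta$ is $R(\delta;\mu,\sigma^2)=\mathbf E(\delta/\sigma^2-1)^2$. If $A_j$ is known to be correct, the minimum risk equivariant estimator
$$\hat\sigma_j^2=(S+T_j)/N$$
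is minimax, with risk $2/N$. We therefore define
$$\mathcal E(\delta,\mathcal A)=\sup_{\mu\in\bigcup A_j,\ \sigma^2>0}R(\delta;\mu,\sigma^2)-\frac2N,\qquad
\mathcal E^*=\sup_{\mathcal A}\inf_\delta\mathcal E(\delta,\mathcal A).$$
In $\mathcal E^*$ the estimator may be tailored to the family in any way.

The global estimator $\hat\sigma^2_G=S/(m+2)$ is minimax in the wide model (Lehmann and Casella (1998)). For every family its excess risk is
$$V=\frac2{m+2}-\frac2N=\frac{2d}{(m+2)N}.$$
In particular, $\mathcal E^*\le V$.

Unless stated otherwise, limits are taken as $p\to\infty$, with $n,q,k$ depending on $p$ in any manner. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio lies between two positive absolute constants.

## 3 The Two-Step Estimator

Selecting the sub-model of largest likelihood gives
$$\hat\sigma^2_{TS}=(S+T)/N,\qquad T=\min_jT_j.$$
Its behavior depends on how well a sub-model can fit pure noise. For $u\ge0$ put
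$$I(u)=\frac d2u-\frac k2\log\Big\{1+\frac dk(1-e^{-u})\Big\},\tag{1}$$
with $I(u)=du/2$ when $k=0$. For a $k$-dimensional affine subspace $A$, put
$$\Upsilon_A(x)=\log\frac{|x|^2/q}{\operatorname{dist}^2(x,A)/d}.$$

**Proposition 3.1** *The function $I$ is convex and increases from $0$ to $\infty$. If $Z\sim N_q(0,I)$ and $u>0$, then*
$$\Pr\{\Upsilon_A(Z)\ge u\}\le2e^{-I(u)}.$$
*If $A$ is linear and $k\ge1$, this probability, denoted by $F(u)$, is at least $c\,e^{-I(u)}/\{1+I(u)\}$ for an absolute constant $c>0$.*

Define $h$, $B$ and $\tau$ by
$$I(h)=\ell,\qquad B=\frac{dh}{2N},\qquad \tau^2=\frac{B^2}{V}=\frac{d(m+2)}{8N}h^2.\tag{2}$$
Searching through $p$ sub-models can reduce the mean square within $\mathbb R^q$ by a factor of about $e^{h}$. When $k=0$, we have $h=2\ell/q$ and $B=\ell/(n+2)$. In general, as shown in the proof of Proposition 3.1,
$$dh\asymp\ell+\sqrt{\ell\min(k,d)}.\tag{3}$$

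The next identity isolates the excess risk. Let $e_j$ be the residual of $X$ from $A_j$. Let $\varepsilon$ be the residual of $Y$ from $A_1$, and put $\mathcal L\delta=\varepsilon\cdot\nabla\delta-2\delta$.

**Proposition 3.2** *Suppose $\mu\in A_1$ and $\sigma^2=1$. If $\delta$ is locally Lipschitz and $\delta,\nabla\delta$ have polynomial growth, then*
$$R(\delta;\mu,1)-\frac2N=\mathbf E(\delta-\hat\sigma_1^2)^2+\frac2N\mathbf E\,\mathcal L\delta.$$
*Moreover, $\mathcal LS=0$ and $\mathcal LT_j=T_1-T_j-|e_1-e_j|^2$.*

**Theorem 3.1** *If $h\to0$, then $\sup_{\mathcal A}\mathcal E(\hat\sigma^2_{TS},\mathcal A)\sim4B^2=4\tau^2V$.*

In this regime the two-step estimator has a larger worst-case risk than the global estimator once $\tau$ stays above, and away from, $1/2$.

## 4 A Weighted Estimator

### 4.1 The Bounded Normal Mean

For $\zeta\sim N(0,1)$, let
$$\rho(\tau)=\inf_\psi\sup_{|\beta|\le\tau}\mathbf E\{\psi(\beta+\zeta)-\beta\}^2.$$
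We use the following known facts (Casella and Strawderman (1981); Bickel (1981); Donoho, Liu, and MacGibbon (1990)). The function $\rho$ is continuous and increasing, and $\rho(\tau)\le\tau^2/(1+\tau^2)$. It satisfies $\rho(\tau)\sim\tau^2$ at zero and $\rho(\tau)\to1$ at infinity. The minimax rule $\psi_\tau$ is the posterior mean for a symmetric prior on $[-\tau,\tau]$. Hence it is odd, with $|\psi_\tau|\le\tau$ and $0\le\psi_\tau'\le\tau^2$. For $\tau\le1$ it is $\psi_\tau(z)=\tau\tanh(\tau z)$.

### 4.2 The Estimator

The two-step estimator falls short of the correct sub-model's estimator by a relative amount between $0$ and about $2B$. After a correction by $B$, an unknown error of size at most $B$ remains. The global estimator provides one noisy measurement of that error, with variance about $V$. This suggests
$$\tilde\sigma^2=e^B\hat\sigma^2_{TS},\qquad
z=\frac{2(\hat\sigma_G^2-\tilde\sigma^2)}{\sqrt V(\hat\sigma_G^2+\tilde\sigma^2)},\qquad
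\hat\sigma_C^2=\tilde\sigma^2\exp\{\sqrt V\psi_\tau(z)\}.$$
No correction is needed when one sub-model wins clearly. Accordingly, define
$$U=\max_j\min\{T_j,\ (2+4h)T-T_j\},\qquad
\hat\sigma_W^2=\min\Big\{\hat\sigma_C^2,\ \frac{S+U}N\Big\}.\tag{4}$$

We have $\hat\sigma_C^2\ge\hat\sigma^2_{TS}$ and $U\ge T$. It follows that $\hat\sigma^2_W$ is a convex combination, with data-dependent weights, of those $\hat\sigma_j^2$ for which $T_j\le(1+4h)T$. This set resembles the Occam's window of Madigan and Raftery (1994). If it contains only the selected sub-model, then $\hat\sigma^2_W=\hat\sigma^2_{TS}$.

**Theorem 4.1** *If $h\to0$ and $\tau$ is bounded, then*
$$\sup_{\mathcal A}\mathcal E(\hat\sigma_W^2,\mathcal A)\le\{1+o(1)\}V\rho(\tau).$$

## 5 Comparison of Strategies

### 5.1 The Minimax Cost

Let $r_m(g)$ be the minimax risk, under the same loss, for estimating $v\in[1,e^g]$ from an observation distributed as $v\chi^2_m$. For $m=0$ there is no information, and the best constant estimate gives $r_0(g)=\tanh^2(g/2)$. The following is the main result.

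**Theorem 5.1** *Let $p\to\infty$, and let $0\le k<q\le n$ depend on $p$ arbitrarily.*

*(i) If $m+|\log h|\to\infty$, then*
$$\mathcal E^*\sim V\rho(\tau).$$

*(ii) If $m$ is fixed and $h\to h_0\in(0,\infty)$, then $\mathcal E^*\to r_m(h_0)$.*

Every sequence has a subsequence of one of these two types, so the theorem describes all limiting behavior.

In case (i), bounded $\tau$ forces $h\to0$. The worst-case costs of the global, two-step and weighted estimators are then asymptotically in the proportion
$$1\ :\ 4\tau^2\ :\ \rho(\tau),$$
and the last is optimal. If $\tau\to\infty$, the global estimator is asymptotically optimal.

As an example of case (ii), take $p$ mean vectors in $\mathbb R^n$ with $(\log p)/n\to a\in(0,\infty)$. The worst-case minimax risk tends to $\tanh^2a$.

**Corollary 5.1** *There is an absolute constant $p_0$ such that, for $p\ge p_0$ and all $n,q,k$,*
$$\mathcal E^*\asymp\min\Big\{V,\ \frac{\ell^2+\ell\min(k,d)}{N^2}\Big\}.$$
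*If $k\le q/2$ and $q\le n/2$, then $\mathcal E^*/V\to0$ if and only if $(\ell^2+k\ell)/q\to0$, and $\mathcal E^*/V\to1$ if and only if $(\ell^2+k\ell)/q\to\infty$.*

### 5.2 Limiting Bayes Weights and Sample Splitting

In this subsection $k=0$. The four best weighted estimators in the study of Dukić and Peña have the form
$$\hat\sigma^2_{LB}=\sum_jw_j\hat\sigma_j^2,\qquad w_j=\frac{(\hat\sigma_j^2)^{-\alpha}}{\sum_i(\hat\sigma_i^2)^{-\alpha}},\qquad\alpha\sim n/2.$$

To define splitting, suppose that the data are $\nu$ independent vectors $x_i\sim N_q(\theta,\sigma^2I)$, so that $n=\nu q$, and that $\theta\in\{\theta_1,\dots,\theta_p\}$. Use a fixed subset of $f\nu$ vectors, $0<f<1$, to select an index $\hat\jmath$ by any rule. Then average $|x_i-\theta_{\hat\jmath}|^2/q$ over the remaining vectors. A *split estimator* is an average of finitely many such estimators with the same $f$. This includes cross-fitting.

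**Theorem 5.2** *Let $k=0$.*

*(i) If $\ell=o(n)$, then $\sup_{\mathcal A}\mathcal E(\hat\sigma^2_{LB},\mathcal A)\ge\{4-o(1)\}B^2$.*

*(ii) If $\ell=o(q)$, there are families on which every split estimator has excess risk at least $\{16-o(1)\}B^2/f^2$.*

Since $V\rho(\tau)\le B^2$, flat-prior averaging costs asymptotically at least four times the optimum. Splitting into halves costs at least 64 times the optimum, and at least 16 times as much as using the data twice. Part (i) also applies when $q=1$, where $B^2/V\to\infty$. Thus the stability of flat-prior averaging seen on regular grids does not extend to all configurations.

### 5.3 Sub-Models of Different Dimensions

Now take $q=n\to\infty$. For each $n$, fix a finite list of dimensions $1\le k_j<n$ and tolerances $b_j>0$. A wide model, if there is one, is simply a member of the list.

Call the tolerances *attainable* if, for every choice of linear subspaces $A_j$ of these dimensions, there are estimators $\delta$ with
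$$\max_j\ \sup_{\mu\in A_j,\ \sigma^2>0}\Pr\{|\log(\delta/\sigma^2)|>b_j\}\to0.$$
Let $I_j$ be the function (1) with $k=k_j$ and $d=n-k_j$. Put $b_*=\min_jb_j$ and
$$K(c)=\sum_j\exp\{-I_j(c(b_*+b_j))\}.$$

**Theorem 5.3** *Suppose that $\max_jb_j$ is bounded and $\min_jb_j\sqrt{n-k_j}\to\infty$.*

*(i) If $K(c)$ is bounded for some $c\in(0,1)$, the tolerances are attainable. For any $c'\in(c,1)$ they are attained by*
$$\delta=\min_j\ e^{c'b_j}\,\frac{T_j}{n-k_j}.$$

*(ii) If the tolerances are attainable, then $K(c)\to0$ for every $c>1$.*

The estimator in (i) is the minimum *value* of a penalized selection criterion, with the penalty retained. Related sums and minimal penalties appear in model selection for the mean and in the associated variance estimators (Birgé and Massart (2007); Baraud, Giraud, and Huet (2009); Arlot (2019)). Part (ii) shows that the constraint applies to every estimator of the variance.

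## 6 Concluding Remarks

For many sub-models of equal dimension, and outside the boundary case, the worst-case choice of strategy is governed by the single number $\tau$. When $\tau$ is bounded, weighting is optimal if the weights are chosen as in (4). When $\tau\to\infty$, no method guarantees a fixed fraction of the gain from knowing the sub-model. The difficult families need not be contrived: for $k\ge1$ and bounded $\tau$, the lower bound uses independent uniformly distributed subspaces.

The results concern the worst family and rely on Gaussian errors. A particular family may be much easier, and we have not determined the minimax risk family by family. The exact value of $\mathcal E^*$ for fixed $p$ is also not determined here.

## A Appendix: Proofs

It suffices to prove each limit along a further subsequence of any given subsequence. We therefore assume, when convenient, that numerical sequences converge in $[0,\infty]$. By sufficiency and convexity, estimators may be taken to depend on $(X,S)$.

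The letter $C$ denotes a constant, and $o_2(a)$ denotes a variable of $L^2$ norm $o(a)$. Two sequences of laws are *close* if their total variation distance tends to zero. Two facts are used repeatedly.

**(F1)** In a dominated model with a compact action space and a nonnegative lower semicontinuous loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Le Cam (1986), Chapter 2). Here the action space may be taken to be $[0,\infty]$.

**(F2)** If $t$ is uniform on $[0,1]$ and independent of $(\Delta,\Xi)$, and $\Delta=o_P(1)$, then $(t+\Delta,\Xi)$ and $(t,\Xi)$ have close laws. Indeed, conditioning on $(\Delta,\Xi)$ bounds the distance by $\mathbf E\min(1,|\Delta|)$.

### A.1 Upper Bounds

**Proof of Proposition 3.1:** Put $\varrho=(d/q)e^{-u}$ and $y=d(1-e^{-u})$. Then
$$I'(u)=\frac d2-\frac{k\varrho}{2(1-\varrho)}=\frac y{2(1-\varrho)}.$$
So $I$ is convex and increasing. Since $y\le du$ and $1-\varrho\ge k/q$,
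$$I(u)\le du/2,\qquad kI(u)\le dqu^2/4.\tag{5}$$
Next write $I(u)=\frac12(du-y)+\frac12\{y-k\log(1+y/k)\}$. The two terms are at least $y^2/(4d)$ and $y^2/\{4(k+y)\}$, respectively. Hence
$$du\le2I(u)+y,\qquad y^2\le4dI(u),\qquad y^2\le8kI(u)+16I(u)^2.\tag{6}$$
Taking $u=h$ in (5) and (6) proves (3).

Write $Z=(Z_1,Z_2)\in\mathbb R^d\times\mathbb R^k$, with $\operatorname{dist}(Z,A)=|Z_1-a|$. Put $\kappa=1+y/k=q(1-\varrho)/k$. The log likelihood ratio of $N(a,e^{-u}I_d)\otimes N(0,\kappa I_k)$ to $N_q(0,I)$ is
$$I(u)+\tfrac12\big\{|Z|^2-e^u|Z_1-a|^2-|Z_2|^2/\kappa\big\}.\tag{7}$$
For $k=0$, omit $Z_2$. The event $\{\Upsilon_A(Z)\ge u\}$ is contained in the union of
$$\{|Z_1-a|^2\le\varrho|Z|^2,\ |Z_2|^2\le(1-\varrho)|Z|^2\}\quad\text{and}\quad\{|Z_1|^2\le\varrho|Z|^2\}.$$
On the first event, (7) is at least $I(u)$. On the second, the same is true of (7) with $a=0$, because $e^u\ge1/\kappa$. By Markov's inequality each event has probability at most $e^{-I(u)}$.

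If $A$ is linear and $k\ge1$, then $|Z_1|^2/|Z|^2$ has the Beta$(d/2,k/2)$ law. By Stirling's formula, the density of $\Upsilon_A(Z)$ at $u>0$ is
$$\frac{\varrho^{d/2}(1-\varrho)^{k/2-1}}{\mathrm{Beta}(d/2,k/2)}\asymp\sqrt{\frac{dk}q}\ \frac{I'(u)e^{-I(u)}}y.$$
By (6), $qy^2/(dk)=y^2/d+y^2/k\le16\{1+I(u)\}^2$. Thus $F(u)$ is at least a constant times $\int_{I(u)}^\infty e^{-x}(1+x)^{-1}dx$, which gives the lower bound. ∎

**Proof of Proposition 3.2:** The vector $\varepsilon$ is standard normal in $N-2$ dimensions, and $|\varepsilon|^2=N\hat\sigma_1^2$. Stein's identity gives $\mathbf E\{H(|\varepsilon|^2-N+2)\}=\mathbf E(\varepsilon\cdot\nabla H)$, that is,
$$\mathbf E\{H(\hat\sigma_1^2-1)\}=\mathbf E\,\mathcal LH/N.$$
Apply this to $H=\delta-\hat\sigma_1^2$, note that $\mathcal L\hat\sigma_1^2=0$, and expand the square in the risk. Finally, $\mathcal LS=0$ by homogeneity, and $\nabla T_j=2e_j$ gives $\mathcal LT_j=2e_1\cdot e_j-2|e_j|^2$, as stated. ∎

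By equivariance we may take $\mu=0\in A_1$ and $\sigma^2=1$ in the upper bounds. The next lemma holds for every sequence of families, which makes those bounds uniform. Put $D=T_1-T$ and $\mathcal J=\{j:T_j\le(1+4h)T_1\}$.

**Lemma A.1** *If $h\to0$, then $\mathbf E\max_{j\in\mathcal J}|\mathcal LT_j|=o(d^2h^2)$, and there are nonrandom $\gamma\in[0,1]$ with $D=dh\{\gamma+o_2(1)\}$.*

**Proof:** Note that $dh\ge2\ell\to\infty$, so $d\to\infty$. Let $X_j$ be the projection of $X$ on the linear span of $A_j$, and let $H=\max_j|X_j|^2$. Each span has dimension at most $k+1$. Thus $e^{\mathbf EH/4}\le p\,2^{(k+1)/2}$, and $\mathbf EH\le C(k+\ell)$.

With $\hat\mu_j=X-e_j$, we have $T_j=|X|^2-|X_j|^2+|X_j-\hat\mu_j|^2$. Since $T_1\le|X|^2$, every $j\in\mathcal J$ satisfies $|X_j-\hat\mu_j|^2\le H+4hT_1$. Hence
$$M:=\max_{j\in\mathcal J}|e_1-e_j|^2\le C(H+hT_1).$$
The triangle inequality also gives $M\le CT_1$. By (3),
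$$\mathbf EM\le C\{\min(k,d)+dh\}\le Cd^2h^2/\ell.$$
Almost everywhere $\nabla D=2(e_1-e_j)$, where $j$ is a minimizing index. The Gaussian Poincaré inequality therefore gives $\mathbf{Var}(D)\le4\mathbf EM=o(d^2h^2)$.

Fix $c>1$. By convexity, $I(ch)\ge c\ell$. Proposition 3.1 and the union bound show that, with probability tending to one,
$$T\ge e^{-ch}(d/q)|X|^2.\tag{8}$$
The variable $T_1-(d/q)|X|^2$ has mean zero and variance $2dk/q$. By (5),
$$T_1-(d/q)|X|^2=o_2(dh).\tag{9}$$
Thus $0\le D\le\{1+o_P(1)\}dh$. Together with the variance bound, this proves the assertion about $D$. The other assertion follows from $|\mathcal LT_j|\le D+4hT_1+M$ for $j\in\mathcal J$. ∎

**Proof of Theorem 3.1:** By Proposition 3.2 and Lemma A.1, the excess risk at $(0,1)$ is $\mathbf ED^2/N^2+o(B^2)=\{4\gamma^2+o(1)\}B^2$. It remains to make $\gamma$ approach one. Fix $c<1$.

For $k\ge1$, choose the $A_j$ independently and uniformly among linear subspaces. Given $X$, the variables $\Upsilon_{A_j}(X)$ are independent with survival function $F$. Since $I(ch)\le c\ell$, we have $pF(ch)\to\infty$. So, for some realization of the family, $T\le e^{-ch}(d/q)|X|^2$ with probability tending to one. Then (9) gives $\gamma\ge c-o(1)$.

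For $k=0$, use the origin and the points $\pm\sqrt{2\ell}\,\omega_j$, for $\lfloor(p-1)/2\rfloor$ independent uniform unit vectors $\omega_j$. For lines, the function (1) is at most $qu/2$. The preceding argument therefore gives $\max_j(\omega_j\cdot X)^2\ge\{2c-o_P(1)\}\ell$. Hence $\gamma\ge2\sqrt c-1-o(1)$. In both cases, let $c\uparrow1$. ∎

**Proof of Theorem 4.1:** The estimator $\hat\sigma_C^2$ is a homogeneous function of degree one of $(\hat\sigma_G^2,\tilde\sigma^2)$. Its partial derivatives are bounded by $4e^B(1+\tau^2)$. Euler's identity and $\mathcal LS=0$ give $|\mathcal L\hat\sigma^2_C|\le C|\mathcal LT|/N$. Every index attaining $T$ or $U$ belongs to $\mathcal J$. Consequently, almost everywhere,
$$|\mathcal L\hat\sigma^2_W|\le C\max_{j\in\mathcal J}|\mathcal LT_j|/N,$$
and the last term in Proposition 3.2 is $o(B^2)$.

If $D\le2hT$, then $U\ge T_1$, so the truncation in (4) cannot increase the distance from $\hat\sigma_1^2$. Also $\hat\sigma^2_{TS}\le\hat\sigma_W^2\le\hat\sigma_C^2$ always. Therefore
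$$(\hat\sigma_W^2-\hat\sigma_1^2)^2\le(\hat\sigma_C^2-\hat\sigma_1^2)^2+(D/N)^2\,\mathbf 1\{D>2hT\}.$$
By Lemma A.1 and $T/d\to1$ in probability, the last term has expectation $o(B^2)$.

Put $\beta=(2\gamma-1)\tau\in[-\tau,\tau]$. We have $B\to0$, $\hat\sigma^2_{TS}=1+o_2(1)$, and $\hat\sigma_1^2-\hat\sigma^2_{TS}=2\gamma B+o_2(B)$. It follows that
$$\hat\sigma_C^2-\hat\sigma_1^2=\sqrt V\{\psi_\tau(z)-\beta\}+o_2(B),\qquad
\hat\sigma_G^2-\tilde\sigma^2=\sqrt V(\zeta+\beta)+o_2(B),$$
where
$$\zeta=\frac{\hat\sigma_G^2-\hat\sigma_1^2}{\sqrt V}=\frac d{N\sqrt V}\Big(\frac S{m+2}-\frac{T_1}d\Big).$$
Proposition 3.2, applied to $\hat\sigma^2_G$, gives $\mathbf E\zeta^2=1$.

If $\tau\to0$, then $z=O_P(1)$ and $|\psi_\tau(z)|\le\min(\tau,\tau^2|z|)$. So $\psi_\tau(z)=o_2(\tau)$, and $\mathbf E\{\psi_\tau(z)-\beta\}^2\le\{1+o(1)\}\tau^2$.

If $\tau$ has a positive limit, then (2) and $h\to0$ force $m,d\to\infty$. Thus $\zeta$ is asymptotically standard normal and $z=\zeta+\beta+o_P(1)$. The rules $\psi_\tau$ are uniformly bounded and Lipschitz, so $\mathbf E\{\psi_\tau(z)-\beta\}^2\le\rho(\tau)+o(1)$. ∎

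### A.2 Lower Bounds

The excess risk may be of much smaller order than the risk, so total variation approximations cannot be applied to the risk directly. The next lemma replaces the excess risk by the error in reproducing $\hat\sigma_\mu^2=|Y-\mu|^2/(n+2)$.

**Lemma A.2** *Fix $\mu$, and suppose $R(\delta;\mu,\sigma^2)\le2/(n+2)+\mathcal E_0$ for all $\sigma^2$. With $\sigma^2=e^t$, put*
$$\lambda(t)=\mathbf E(\delta-\hat\sigma^2_\mu)/\sigma^2,\qquad a(t)=\mathbf E(\delta-\hat\sigma^2_\mu)^2/\sigma^4.$$
*Then $\lambda^2\le\mathcal E_0$. Moreover, the average of $a$ over any interval of length $\eta$ is at most*
$$\Big\{\sqrt{\mathcal E_0}+\frac4{(n+2)\eta}\Big\}^2.$$

**Proof:** Minimaxity of $\hat\sigma^2_\mu$ gives $\mathcal E_0\ge0$. Differentiation in the exponential family gives
$$\lambda'(t)=\frac{n+2}2\,\mathbf E\Big\{\frac{\delta-\hat\sigma_\mu^2}{\sigma^2}\Big(\frac{\hat\sigma^2_\mu}{\sigma^2}-1\Big)\Big\}.$$
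Expanding the risk, we obtain
$$\lambda^2+\frac{4\lambda'}{n+2}\le a+\frac{4\lambda'}{n+2}\le\mathcal E_0.$$
If $\lambda<-\sqrt{\mathcal E_0}$ somewhere, this forces $\lambda$ to reach $-\infty$ in finite forward time. If $\lambda>\sqrt{\mathcal E_0}$ somewhere, it reaches $+\infty$ in finite backward time. Since $\lambda$ is finite everywhere, $\lambda^2\le\mathcal E_0$. Integrating the second inequality bounds the average of $a$ by $\mathcal E_0+8\sqrt{\mathcal E_0}/\{(n+2)\eta\}$. ∎

We next show that a mixture over random sub-models can imitate extra noise. Let $f_j$ be independent random densities with respect to a probability measure $Q$, with $\mathbf Ef_j=1$. For weights $w_j$ summing to one and levels $\Gamma_j>0$, the soft-covering inequality is
$$\mathbf E\!\int\Big|\sum_jw_jf_j-1\Big|dQ\le2\sum_jw_j\,\mathbf E\!\int_{f_j>\Gamma_j}\!f_j\,dQ+\Big(\sum_jw_j^2\Gamma_j\Big)^{1/2}.\tag{10}$$
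To prove it, split $f_j$ according to whether $f_j>\Gamma_j$. Use the triangle inequality for the upper parts. The lower parts are independent with variances at most $\Gamma_j$, so Cauchy–Schwarz applies to them.

**Lemma A.3** *Let $A$ be a uniformly distributed linear subspace of dimension $k\ge1$. Given $A$, let $\xi$ be uniform on the sphere in $A$ of squared radius $q(e^u-1)$, and put $X=\xi+Z$ with $Z\sim N_q(0,I)$ independent.*

*(i) The density of $X$ given $A$, relative to its unconditional law, is at most $1/F(\Upsilon_A(X))$. The same holds for $X/|X|$.*

*(ii) If $u$ is bounded, $u\le\bar u$, $d\to\infty$ and $I(\bar u)\to\infty$, then $\Upsilon_A(X)\le u+o_P(\bar u)$.*

**Proof:** For fixed $x$, the Lebesgue density $g_A(x)$ of $X$ given $A$ is an increasing function of the length of the projection of $x$ on $A$, and hence of $\Upsilon_A(x)$. For an independent copy $A'$,
$$\mathbf E\,g_{A'}(x)\ge g_A(x)\Pr\{\Upsilon_{A'}(x)\ge\Upsilon_A(x)\mid A\}=g_A(x)F(\Upsilon_A(x)).$$
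This is the first claim of (i). The bound depends only on $x/|x|$, so it survives integration over the radius.

For (ii), the variable $|X|^2/q-e^u\operatorname{dist}^2(X,A)/d$ has mean zero and variance
$$\frac{2k+4q(e^u-1)}{q^2}+2d\Big(\frac{e^u-1}d+\frac k{dq}\Big)^2\le C\Big(\frac k{dq}+\frac uq+\frac{u^2}d\Big).$$
This is $o(\bar u^2)$ by (5) at $\bar u$. Since $\operatorname{dist}^2(X,A)/d\to1$ in probability, $\Upsilon_A-u\le e^{\Upsilon_A-u}-1=o_P(\bar u)$. ∎

Say that a sequence of families *conceals* $u$ if there are random vectors $\xi$ with $|\xi|^2=q(e^u-1)$ such that:

- the distance from $c\xi$ to $\bigcup A_j$ tends to zero, uniformly in $\xi$ and $0\le c\le2$;
- the law of $\xi+Z$ is close to that of $\bar\xi+Z$, where $\bar\xi$ is uniform on the sphere of the same radius in $\mathbb R^q$.

**Lemma A.4** *Suppose $d\to\infty$, and let $0<g\le h$ be bounded. Along a subsequence, there are families that conceal $\gamma g$ for every rational $\gamma\in(0,1)$.*

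**Proof:** First let $k\ge1$. Take $p'=\lfloor p/(3\ell^2)\rfloor$ independent uniform linear subspaces, and repeat some of them to obtain $p$. Draw $\xi$ as in Lemma A.3, with $u=\gamma g$, in one of the $p'$ subspaces chosen uniformly.

Put $c=(1+\gamma)/2$. By Lemma A.3 with $\bar u=h$, the relative density is at most $\Gamma=1/F(ch)\le C\ell p^c$ with probability tending to one. Since $\Gamma/p'\to0$, the right side of (10) tends to zero. Along a subsequence, the total variation distances converge almost surely for all rational $\gamma$. Fix such a realization.

For $k=0$, first carry out this construction with lines. This is permitted because passing from $k=0$ to $k=1$ increases $h$. Now $|\xi|^2\le Cqh=2C\ell$, where $h$ is the value for $k=0$. Replace each line $\mathbb R\omega$, $|\omega|=1$, by the points $i\omega/\ell$ with integer $|i|\le\ell^2$. There are at most $p$ points in all, and eventually each $c\xi$ with $0\le c\le2$ is within $1/\ell$ of one of them. ∎

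Put
$$V_0=\frac2{m+2}-\frac2{n+2}=\frac{2q}{(m+2)(n+2)}.$$

**Lemma A.5** *Suppose $d\to\infty$, $g\le h$, $g\to0$ and $qg\to\infty$. If*
$$\tau_0:=\frac{qg}{2(n+2)\sqrt{V_0}}=\frac g{2\sqrt{2/q+2/(m+2)}}=\tau\,\frac gh\sqrt{\frac{V_0}V}$$
*is bounded, then $\mathcal E^*+V_0-V\ge\{1-o(1)\}V_0\rho(\tau_0)$.*

**Proof:** Assume $\tau_0\to\tau_\infty$, and use the families of Lemma A.4. Let $\delta$ have finite maximum risk $2/(n+2)+\mathcal E_0$, so that $\mathcal E_0=\mathcal E(\delta,\mathcal A)+V_0-V$.

*The prior.* Draw $\gamma$ from a fixed prior on finitely many rationals in $(0,1)$, and draw the corresponding $\xi$. Independently, draw $t$ uniformly from $[0,1]$ and $t'$ uniformly from $[0,\eta]$, where $\eta=(qg)^{-1/2}$. Let $\mu$ be a point of $\bigcup A_j$ nearest to $e^{t/2}\xi$, and let $\sigma^2=e^{t+t'}$. Put
$$\Omega=\frac{(n+2)(\delta-\hat\sigma^2_\mu)}{qg\,\sigma^2}.$$
Applying Lemma A.2 to the average over $t'$ gives
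$$\|\Omega\|_2\le\frac{n+2}{qg}\sqrt{\mathcal E_0}+o(1).\tag{11}$$

*An estimator of $\gamma$.* Since $qg\to\infty$,
$$(n+2)\hat\sigma^2_\mu=|Y|^2-|\mu|^2-2\mu\cdot(Y-\mu)=|Y|^2-\sigma^2qg\{\gamma+o_P(1)\}.$$
Also $|Y|^2/(n\sigma^2)\to1$ in probability. Let $\hat\gamma$ be the projection on $[0,1]$ of the statistic
$$\frac{n\{|Y|^2-(n+2)\delta\}}{qg\,|Y|^2}=\{1+o_P(1)\}\{\gamma-\Omega+o_P(1)\}.$$
Then $|\hat\gamma-\gamma|\le|\Omega|+o_P(1)$. The left side is bounded, so
$$\|\hat\gamma-\gamma\|_2\le\|\Omega\|_2+o(1).\tag{12}$$

*The limit experiment.* Estimating $\gamma$ has bounded loss, so close laws give the same limiting Bayes risk. By concealment we may replace $\mu$ by $e^{t/2}\bar\xi$; the additional noise due to $t'$ cannot increase total variation. The direction of $X$ is then uniform and independent of $(\gamma,|X|,S)$.

Further, $|X|^2=\sigma^2\chi^2_{q+2L}$, where $L$ is Poisson with mean $e^{-t'}|\xi|^2/2$. Thus $2L=qg\{\gamma+o_P(1)\}$. By (F2), we may replace $\log(|X|^2/q)$ by $t$, jointly with $\Xi=qS/|X|^2$. Only $\Xi$ then carries information about $\gamma$.

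Suppose $m\to\infty$. By Stirling's formula and Scheffé's lemma, the law of $\log\chi_j^2$ is close to $N(\log j,2/j)$ as $j\to\infty$. Conditioning on $L$ shows that, given $\gamma$,
$$\frac{\log(m/\Xi)}{\sqrt{2/q+2/m}}\longrightarrow N(2\tau_\infty\gamma,1)$$
in total variation. If $m$ is fixed, then $\tau_\infty=0$, and the law of $\Xi$ is close to $\chi^2_m$ for every $\gamma$.

In both cases the limiting Bayes risk is that of estimating $\gamma$ from $N(2\tau_\infty\gamma,1)$. By (F1) and continuity, its supremum over our priors is $\rho(\tau_\infty)/(4\tau_\infty^2)$, read as $1/4$ when $\tau_\infty=0$. Combine this with (11), (12) and $qg/(n+2)=2\tau_0\sqrt{V_0}$. ∎

**Lemma A.6** *If $m$ is fixed, $d\to\infty$, and $g$ is a constant with $0<g<\liminf h$, then $\liminf\mathcal E^*\ge r_m(g)$.*

**Proof:** Use Lemma A.4, and draw $\gamma,\xi,t$ as above. Put $u=\gamma g$ and $\sigma^2=e^{t-u}$, and let $\mu$ be a point of $\bigcup A_j$ nearest to $\sigma\xi$. Then $\log(|X|^2/q)=t+o_P(1)$. Concealment and (F2) reduce the experiment to $\Xi=qS/|X|^2$, whose law given $\gamma$ is close to that of $e^{-u}\chi_m^2$.

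Let $\hat v$ be the projection of $q\delta/|X|^2$ on $[e^{-g},1]$. Then
$$|e^u\hat v-1|\le|\delta/\sigma^2-1|+o_P(1),$$
and the left side is bounded. So the maximum risk of $\delta$ is asymptotically at least the Bayes risk for estimating $e^{-u}$ from $e^{-u}\chi^2_m$. By (F1), continuity and scale invariance, the supremum of these Bayes risks is $r_m(g)$. Finally, $2/N\to0$. ∎

### A.3 The Results of Section 5

**Proof of Theorem 5.1(ii):** Here $d\ge2\ell/h\to\infty$. The function $r_m$ is left continuous, because a finitely supported prior can be moved slightly inside the interval. The lower bound therefore follows from Lemma A.6.

For the upper bound, take $\mu=0\in A_1$ and $\sigma^2=1$. Let $\varphi$ be a minimax rule for $r_m(h_0)$ with values in $[1,e^{h_0}]$. Its risk $R_\varphi(v)$ is continuous on $(0,\infty)$ and is at most $1+e^{2h_0}/v^2$. The estimator $(T/d)\varphi(dS/T)$ has risk $\mathbf ER_\varphi(d/T)$.

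Inequality (8) did not use $h\to0$. Together with $T\le T_1$, it shows that $d/T$ is within $o_P(1)$ of $[1,e^{h_0}]$. Since $(T_1/d)^2$ is uniformly integrable, the risk is at most $r_m(h_0)+o(1)$. ∎

**Proof of Theorem 5.1(i):** *Bounded $\tau$.* By (2), $\tau^2\ge h^2\min(d,m+2)/16$. So $h$ is bounded and $d\ge2\ell/h\to\infty$. If $m\to\infty$, the same inequality gives $h\to0$. If $m$ is bounded, the hypothesis gives $h\to0$. Theorem 4.1 thus supplies the upper bound.

For the lower bound, (5) gives
$$\frac{V_0-V}{V_0}=\frac{k(m+2)}{qN}\le\frac{2\tau^2}\ell.$$
Hence $V_0\sim V$ and $V_0-V=o(V\rho(\tau))$. Apply Lemma A.5 with $g=h$.

*The case $\tau\to\infty$.* Since $\mathcal E^*\le V$, we need only show $\mathcal E^*\ge\{1-o(1)\}V$.

Lowering $n,q,k$ by the same integer $i$ leaves $m,d,N,V$ unchanged and cannot increase $\mathcal E^*$. To see this, take the product of each sub-model of the smaller problem with $\mathbb R^i$. Given an estimator $\delta(y,y')$ for the product family, put $\delta_w(y)=\mathbf E\,\delta(y,\sqrt wZ')$ with $Z'\sim N_i(0,I)$. For $\sigma^2\le w$, give the extra mean coordinates the prior $N(0,(w-\sigma^2)I)$. By Jensen's inequality, the risk of $\delta_w$ is at most the maximum risk of $\delta$. Since $w$ is arbitrary, (F1) proves the claim.

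There are now three cases.

(a) *Both $m$ and $d$ tend to infinity.* We may lower $k$ to $\min(k,d)$, and by (3) we still have $\tau\to\infty$. Then $V\le V_0\le2V$. Choose $g$ so that $\tau_0$ equals a fixed constant. The conditions of Lemma A.5 hold, and
$$\mathcal E^*\ge V-V_0\{1-\rho(\tau_0)+o(1)\}.$$
Let $\tau_0\to\infty$.

(b) *$m$ is fixed and $d\to\infty$.* Then $h\to\infty$ and $V\to2/(m+2)$. By (F1), $r_m(g)\to2/(m+2)$ as $g\to\infty$. Apply Lemma A.6.

(c) *$d$ is fixed.* Lower $k$ to zero. If $m$ is fixed, every finite set of means is eventually allowed. Then (F1) and minimaxity of $\hat\sigma_G^2$ give $\mathcal E^*\to V$.

If $m\to\infty$, let $\mu$ be uniform on $J^{-1}\mathbb Z^d\cap[-J,J]^d$, where $J\to\infty$ so slowly that there are at most $p$ points. Let $\log\sigma^2$ be independent and uniform on $[0,\eta]$, with $\eta$ fixed. Given $(X,S,\sigma)$, the vector $Z=(X-\mu)/\sigma$ has standard normal weights on a grid of vanishing mesh. With probability tending to one, this grid covers a ball about the origin whose radius tends to infinity. By Riemann sums, the conditional variance of $|Z|^2$ tends to $2d$ in probability.

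Since $(n+2)\hat\sigma_\mu^2=S+\sigma^2|Z|^2$, Lemma A.2 gives
$$(n+2)\sqrt{\mathcal E^*}\ge\sqrt{2d}-4/\eta-o(1).$$
As $V\sim2d/(n+2)^2$ and $\eta$ is arbitrary, the proof is complete. ∎

**Proof of Corollary 5.1:** We have $V\rho(\tau)\asymp\min(V,B^2)$. In case (ii) of the theorem, both $\mathcal E^*$ and $\min(V,B^2)$ have finite positive limits. Thus their ratio cannot tend to zero or infinity along any sequence with $p\to\infty$. With (3), this proves the first assertion.

If $q\le n/2$, case (ii) cannot occur, since bounded $m$ then forces $h\to\infty$. If also $k\le q/2$, then (2) and (3) give $\tau^2\asymp(\ell^2+k\ell)/q$. ∎

**Proof of Theorem 5.2:** Fix $\gamma\in(0,1)$.

(i) Let the true mean be $0$, and place the other $p-1$ means at a point $a$ with $|a|^2=2\gamma\ell$. They may be made distinct by an arbitrarily small perturbation. Let $\log\sigma^2$ be uniform on $[0,\ell^{-1/2}]$. Then
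$$T_2-T_1=\{2\gamma+o_P(1)\}\ell,\qquad\alpha\log(\hat\sigma_2^2/\hat\sigma_1^2)=\{\gamma+o_P(1)\}\ell.$$
So the weight of the true sub-model tends to zero, and $\hat\sigma^2_{LB}-\hat\sigma_1^2=\{2\gamma+o_P(1)\}B$. Lemma A.2 gives $\sqrt{\mathcal E(\hat\sigma^2_{LB},\mathcal A)}\ge\{2\gamma-o(1)\}B$.

(ii) Since $\ell=o(q)$, there are $p$ unit vectors $\omega_j$ with $\max_{i\ne j}|\omega_i\cdot\omega_j|\to0$. Indeed, independent uniform vectors satisfy $\Pr\{|\omega_i\cdot\omega_j|>x\}\le2e^{-qx^2/2}$. Take $\theta_j=\{2\gamma\ell/(f\nu)\}^{1/2}\omega_j$ and $\sigma^2=1$.

Under $\theta_j$, the log likelihood ratio of a selection sample against $\theta=0$ is $N(\gamma\ell,2\gamma\ell)$. It is at most $(1+\gamma)\ell/2$ with probability tending to one. A change of measure gives, uniformly over selection rules,
$$\frac1p\sum_j\Pr\nolimits_{\theta_j}\{\hat\jmath=j\}\le o(1)+p^{(\gamma-1)/2}\to0.$$
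Each split has bias $\mathbf E|\theta_{\hat\jmath}-\theta_j|^2/q$. Averaging over splits and over $j$ shows that, for some $j$, the bias of the estimator is at least $\{4\gamma-o(1)\}\ell/(fn)$. This is also a lower bound for $\lambda(0)$ in Lemma A.2, and the excess risk is at least $\lambda(0)^2$.

In both parts, let $\gamma\uparrow1$. ∎

**Proof of Theorem 5.3:** Put $x_j=b_*+b_j$. By (6), $\min_jI_j(cx_j)\to\infty$ for every $c>0$. Convexity gives $I_j(c'x_j)\ge(c'/c)I_j(cx_j)$ for $c'>c$. Hence
$$K(c')=o(K(c))\qquad(c'>c).\tag{13}$$

(i) Let $\mu\in A_i$, $\sigma^2=1$ and $Z=Y-\mu$. Apply Proposition 3.1 to the affine subspaces $A_j-\mu$. With probability at least $1-2K(c')\to1$,
$$T_j/(n-k_j)\ge e^{-c'x_j}|Z|^2/n\quad\text{for all }j.$$
Thus $\log\delta\ge-c'b_*-O_P(n^{-1/2})$. The term $j=i$ gives $\log\delta\le c'b_i+O_P((n-k_i)^{-1/2})$. Both remainders are $o_P(b_i)$, uniformly in $i$ and $\mu$.

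(ii) Suppose that, for some $c>1$, $K(c)$ is bounded away from zero along a subsequence. Choose $1<c_1<c_2<c_3<c$. By (13), $K(c_3)\to\infty$. Put
$$\Gamma_j=e^{I_j(c_3x_j)},\qquad w_j=\{\Gamma_jK(c_3)\}^{-1}.$$
Choose the $A_j$ independently and uniformly. Draw an index $J$ with probabilities $w_j$, and draw $\xi\in A_J$ as in Lemma A.3 with $u=c_1x_J$.

By Lemma A.3, with probability tending to one uniformly in $j$, the density of the direction of $\xi+Z$ in component $j$ is at most $1/F_j(c_2x_j)$, where $F_j$ is $F$ for dimension $k_j$. By Proposition 3.1 and convexity, this is eventually at most $\Gamma_j$. Moreover, $\sum_jw_j^2\Gamma_j=1/K(c_3)\to0$. By (10), we can fix subspaces for which the law of the direction of $\xi+Z$ is close to uniform.

Let $t$ be independent and uniform on $[0,1]$, and compare the two priors
$$\mu=0,\ \ \sigma^2=e^t,\qquad\text{and}\qquad\mu=\sigma\xi,\ \ \sigma^2=e^{t-c_1x_J}.$$
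Under both, $\log(|Y|^2/n)=t+O_P(n^{-1/2})$. By (F2), the two laws of $Y$ are close.

Suppose that $\delta$ attains the tolerances. The origin lies in every sub-model, so under the first prior $\log\delta\ge t-b_*$ with probability tending to one. Under the second,
$$\log\delta\le t-c_1x_J+b_J\le t-c_1b_*$$
with probability tending to one. Since $b_*\sqrt n\to\infty$, the event
$$\big\{\log\delta\ge\log(|Y|^2/n)-(1+c_1)b_*/2\big\}$$
has probability tending to one under the first law and to zero under the second. This contradicts their closeness. ∎
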